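# On the Value of Feedback in Quantized Sequential Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential detector can use its past observations to retune its quantizer after every sample. This paper determines how much such feedback can gain, uniformly over all pairs of distributions and without letting the error probabilities vanish. First, feedback is shown to be worth one bit of resolution. A fixed quantizer with $2K+O(\varepsilon^{-1}\log\varepsilon^{-1})$ levels, followed by Wald's test, is within a factor $1+\varepsilon$ of every adaptive $K$-level detector under both hypotheses, and the coefficient 2 cannot be lowered. Second, the largest relative gain at equal resolution and error probability $\delta$ is determined up to absolute constants for $\log(1/\delta)\ge\log^2K$, and up to a factor $(\log K)^{2/3}$ otherwise. It vanishes if and only if $K/\log\log(1/\delta)\to\infty$. Both results rest on an exact description of the optimal average sample number as a covering number.

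## I. Introduction

Sequential tests save samples by stopping once the evidence suffices. If the samples pass through an analog-to-digital converter, the same evidence can also be used to move the converter's thresholds. A designer can therefore spend resources either on a feedback loop or on more comparators, and needs to know the rate of exchange between the two.

The optimal feedback rule is given by dynamic programming [1], [4]. Fauß, Stein and Poor [1] showed that computing it involves a nonconvex problem for every value of the test statistic. They found small gains in two Gaussian examples, and concluded that the gains are marginal when the alphabet or the average sample number (ASN) is large. Their lower bounds help to check this for a given model, but do not say how large the gain can be.

For fixed distributions and vanishing error probabilities, the comparison is governed by two Kullback–Leibler (KL) divergences [5]–[7]. Different quantizers may maximize them, so fixed quantizers can be suboptimal [7]. The common refinement of the two maximizers removes this loss to first order. However, the remainders in this theory depend on the distributions, as do those in the recent conversion theorem of Li and Liu [8]. At given error probabilities, the optimal rule may use many quantizers and track the stopping boundaries [1]. The closest uniform result is due to Kazemi, Pensia and Jog [9], who show that interaction saves at most a factor of about four when the sample size is fixed.

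The question cannot be settled by comparing both detectors with the unquantized one, because for every $K$ the loss from quantization can be arbitrarily large [9]–[11].

This paper makes two contributions. The first is a uniform comparison with factor $1+\varepsilon$, which shows that one additional bit replaces feedback and that less does not. The second is the order of the worst-case gain at equal resolution.

Section II fixes the notation, and Section III derives the covering formulation. The theorems are stated in Section IV, and the extremal distributions are described in Section V. Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Let $X_1,X_2,\dots$ be i.i.d. with law $P_0$ under $\mathcal H_0$ and law $P_1\ne P_0$ under $\mathcal H_1$. The pair $(P_0,P_1)$ is called the *source*, and $L\in[0,\infty]$ denotes the likelihood ratio of $P_1$ to $P_0$. No regularity is assumed.

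A $K$-quantizer is any measurable map $q$ into $\{1,\dots,K\}$. Its output laws are $Q_0$ and $Q_1$. An *adaptive* test chooses the quantizer for each sample as a function of the earlier outputs. Based on the outputs, it stops at an almost surely finite time $\tau\ge0$ and decides, possibly with randomization. An initial random choice among finitely many such tests is allowed. A *fixed* test uses a single quantizer throughout.

For $\kappa\in[0,1]$ and $\alpha,\beta>0$ with $\alpha+\beta<1$, let $\mathrm{ASN}^*_{\kappa,K}(\alpha,\beta)$ be the infimum of
$$(1-\kappa)E_0\tau+\kappa E_1\tau \tag{1}$$
over adaptive $K$-level tests with type I and type II errors at most $\alpha$ and $\beta$. The infimum over fixed tests is $\mathrm{ASN}^{\rm fix}_{\kappa,K}(\alpha,\beta)$. The worst-case gains are
$$\Gamma_\kappa(K,\delta)=\sup_{P_0\ne P_1}\frac{\mathrm{ASN}^{\rm fix}_{\kappa,K}(\delta,\delta)}{\mathrm{ASN}^{*}_{\kappa,K}(\delta,\delta)},\qquad \Gamma=\sup_\kappa\Gamma_\kappa .$$

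Throughout, $b=\log(1/\delta)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

## III. Sequential Detection as a Covering Problem

Define the *profile* of a quantizer, the *target* and the *cost* by
$$h_q(s)=\min\{1,e^{-s}\}-\sum_k\min\{Q_0(k),e^{-s}Q_1(k)\},$$
$$f(s)=\big(\min\{1,e^{-s}\}-\alpha-\beta e^{-s}\big)^+,\qquad c_\kappa(x)=1-\kappa+\kappa e^x .$$
The target has compact support and is 1-Lipschitz, with maximum $F=f(0)=1-\alpha-\beta$. It is log-concave, being the minimum of the log-concave functions $(1-\alpha-\beta e^{-s})^+$ and $((1-\beta)e^{-s}-\alpha)^+$.

The next result combines the Lagrangian approach of [12] with the potential functions used in Skorokhod embedding [13].

**Proposition 1.** *Let $\mathcal Q$ be a set of quantizers. The infimum of (1) over tests that use quantizers from $\mathcal Q$ and have errors at most $\alpha,\beta$ equals*
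$$\inf\Big\{\sum_q\int c_\kappa\,dG_q\ :\ \sum_q G_q*h_q\ge f\Big\}, \tag{2}$$
*where the $G_q$ are positive measures on $\mathbb R$, indexed by countably many $q\in\mathcal Q$.*

*Proof.* Given a test, let $S_n$ be the log-likelihood ratio of its first $n$ outputs. For finite $x$, put
$$G_q(dx)=\sum_{n\ge0}P_0(\tau>n,\ q\text{ is used next},\ S_n\in dx).$$
Since $E_0[e^{S_n};\tau>n]\le P_1(\tau>n)$, the cost of $(G_q)$ is at most (1). A sample taken with $q$ at $S_n=x$ lowers the conditional $P_0$-mean of $\min\{1,e^{S_n-s}\}$ by $h_q(s-x)$. Hence
$$\sum_q(G_q*h_q)(s)=\min\{1,e^{-s}\}-E_0\min\{1,e^{S_\tau-s}\}.$$
Splitting according to the decision bounds the last expectation by $\alpha+\beta e^{-s}$. So $(G_q)$ is feasible in (2).

Conversely, let $(G_q)$ be feasible. The infimum $n(\alpha,\beta)$ of (1) over tests of bounded length is convex, nonincreasing and finite for positive errors. Let $-(\lambda_0,\lambda_1)$ be a subgradient at $(\alpha,\beta)$, and define
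$$\rho(z)=\inf\big\{(1-\kappa)E_0\tau+\lambda_0\alpha'+z(\kappa E_1\tau+\lambda_1\beta')\big\},$$
where the infimum is over tests of bounded length and $\alpha',\beta'$ are their errors. Then $n(\alpha,\beta)\le\rho(1)-\lambda_0\alpha-\lambda_1\beta$.

The function $\rho$ is concave and $0\le\rho(z)\le\min\{\lambda_0,\lambda_1z\}$. Therefore
$$\rho(z)=\int\min\{1,ze^{-s}\}\,\mu(ds)$$
for a measure $\mu\ge0$ with $\mu(\mathbb R)\le\lambda_0$ and $\int e^{-s}d\mu\le\lambda_1$. Taking one sample with $q$ at $z=e^x$ and continuing near-optimally gives the Bellman inequality $\int h_q(s-x)\,\mu(ds)\le c_\kappa(x)$. Thus
$$n(\alpha,\beta)\le\int f\,d\mu\le\sum_q\int c_\kappa\,dG_q .\qquad\blacksquare$$

The following properties are used repeatedly.

- **Divergences.** Direct calculation gives $\int h_q=D_{\rm KL}(Q_0\Vert Q_1)$, $\int e^sh_q(s)\,ds=D_{\rm KL}(Q_1\Vert Q_0)$ and $\max h_q=D_{\rm TV}(Q_0,Q_1)$. The Wald and Hoeffding bounds of [1] compare, respectively, the areas and the heights in (2).

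- **Comparators.** A *comparator* is an event $\{L>t\}$ or $\{L\ge t\}$. For any event $A$, put
$$g_A(s)=\min\{1,e^{-s}\}-P_0(A)-e^{-s}P_1(A^c).$$
This function is nondecreasing for $s\le0$ and nonincreasing for $s\ge0$. Comparators are nested, so a finite set $U$ of them defines a quantizer with at most $|U|+1$ levels. Its profile is $h_U=\max_{A\in U}g_A^+$. The profile of the source is the continuous function $h=\max_Ag_A$, and the maximum at $s$ is attained by $A(s)=\{L>e^s\}$.

- **Reduction to comparators** (compare [15]). Sorting the cells of a $K$-quantizer by likelihood ratio shows that $h_q$ is a maximum of $K-1$ functions $g_A^+$. By the Neyman–Pearson lemma, each $g_A$ is at most a convex combination of the functions of two comparators. Hence $h_q$ is at most a finite convex combination of profiles $h_U$ with $|U|\le K-1$.

- **Thinning.** Let $|U|\le K-1$, let $m\le K-1$, and let $I$ be a bounded interval. Assign each point of $I$ to a comparator attaining the maximum, and keep the $m$ largest contributions. This gives $U'\subset U$ with $|U'|\le m$ and
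$$\int_Ih_{U'}\ge\frac m{K-1}\int_Ih_U. \tag{3}$$

- **Symmetry.** Exchanging the hypotheses replaces $h_U(s)$ by $e^{-s}h_U(-s)$.

- **Covering numbers.** Following [14], let $N(u,v)=\inf\{G(\mathbb R):G*v\ge u\}$. By Proposition 1, $N(f,h_U)$ is the least $E_0\tau$ for the fixed quantizer $U$. The number $N$ is subadditive in $u$, and $N(u,v)\le N(u,u')N(u',v)$. For a bounded interval $I$,
$$N(u,v)\le\frac{\int\sup_{y\in I}u(x+y)\,dx}{\int_Iv}, \tag{4}$$
as is seen by taking $G$ proportional to the integrand. For unimodal $u$, the numerator is $\int u+|I|\max u$.

- **Simultaneous optimality.** Consider a sequential probability ratio test (SPRT) that starts at time zero and may randomize at its thresholds. It minimizes both $E_0\tau$ and $E_1\tau$ among tests on the same i.i.d. data with no larger errors [2], [3]. For a fixed quantizer with $Q_0\ne Q_1$, such a test exists with errors exactly $\alpha,\beta$. Indeed, a minimizer of (1) for $\kappa=1/2$ exists by compactness and Fatou's lemma, and it is a Bayes test for its Lagrange multipliers. Both multipliers are positive, since otherwise the Bayes cost would be zero. So both constraints are active, and the test is an SPRT [2].

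## IV. Performance Bounds

**Theorem 1 (One Bit Replaces Feedback).** *For every source, every $K\ge2$, all $\alpha,\beta>0$ with $\alpha+\beta<1$, and every $\varepsilon\in(0,1/2]$, there is a fixed likelihood ratio quantizer with at most*
$$2K+C\varepsilon^{-1}\log(1/\varepsilon)$$
*levels, and an SPRT on its output with errors $\alpha,\beta$, such that*
$$E_i\tau\le(1+\varepsilon)\,\mathrm{ASN}^*_{i,K}(\alpha,\beta),\qquad i=0,1. \tag{5}$$
*If (5) is required for only one $i$, then $K+C\varepsilon^{-1}\log(1/\varepsilon)$ levels suffice.*

The two benchmarks in (5) are in general attained by different adaptive tests. One fixed test matches both, and hence matches the adaptive optimum for every prior. If $L$ is monotone in a real observation, its quantizer is an ordinary interval quantizer.

**Theorem 2 (The Bit Is Necessary).** *Let $K,K'\ge2$ and $r<2(K-1)/(K'-1)$. There is a source on a finite alphabet such that, for all sufficiently small $\delta$,*
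$$\mathrm{ASN}^{\rm fix}_{1/2,K'}(\delta,\delta)\ge r\,\mathrm{ASN}^*_{1/2,K}(\delta,\delta).$$

To state the gain at equal resolution, define
$$\Phi(K,b)=\begin{cases}(b/K^2)^{1/3},& b\le\sqrt K,\\[4pt] \min\Big\{1,\sqrt{K^{-1}\log(eb/\sqrt K)}\Big\},& b\ge\sqrt K.\end{cases}$$

**Theorem 3 (Gain at Equal Resolution).** *There are absolute constants $\delta_0>0$ and $K_0$ such that, for all $K\ge3$ and $\delta\le\delta_0$,*
$$c\,\Phi(K,b)\le\Gamma(K,\delta)-1\le C\,\Phi(K,b)+C\Big(\frac{\log K}K\Big)^{2/3}. \tag{6}$$
*In particular, $\Gamma-1\asymp\Phi$ whenever $b\ge\log^2K$. Moreover,*
$$\Gamma\le2+C\sqrt{\frac{\log K}K},\qquad \Gamma_0\le1+C\sqrt{\frac{\log K}K}, \tag{7}$$
*and for $K\ge K_0$,*
$$\Gamma_0(K,\delta)\ge1+c\min\{\Phi(K,b),K^{-1/2}\}. \tag{8}$$

Theorem 1 and (7) are proven in Appendix A, and the upper bound in (6) in Appendix B. Theorem 2 is proven in Section V-A, and the lower bounds of Theorem 3 in Appendix C.

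Theorem 3 shows when a large alphabet makes feedback unnecessary. For fixed $\delta$, the worst relative gain is $K^{-2/3+o(1)}$. If only one ASN matters, the worst relative gain over all $\delta\le\delta_0$ is $K^{-1/2+o(1)}$. If both matter, the gain vanishes exactly when $K/\log\log(1/\delta)\to\infty$.

## V. Examples

Both examples use geometrically spaced log-likelihood ratios, a device familiar from [10], [11].

### A. A Source That Requires the Extra Bit

Let $t$ be large. For each $y\in\{t,t^2,\dots,t^{K-1}\}$, take one outcome with $(P_0,P_1)$-probabilities $(1/y,e^{-y}/y)$, and one with these probabilities exchanged. A last outcome carries the remaining mass.

Every nontrivial comparator splits off a tail of one of the two groups. Up to exchanging the hypotheses, this tail has probabilities $p=(1+o(1))/y$ and $p'\ge e^{-y}/y$ as $t\to\infty$. The sum of the comparator's two KL divergences is
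$$(p-p')\log\frac{p(1-p')}{p'(1-p)}\le1+o(1).$$
Since $h_U\le\sum_{A\in U}g_A^+$, the divergences $D_0,D_1$ of any $K'$-quantizer satisfy $D_0+D_1\le(K'-1)(1+o(1))$. The $K$-quantizer that resolves the first group has $D_0=D:=K-1-o(1)$, and its mirror image has $D_1=D$.

Now fix $t$ and let $\delta\to0$. By Wald's bound, a fixed quantizer needs at least
$$(1-o(1))\frac b2\Big(\frac1{D_0}+\frac1{D_1}\Big)\ge(1-o(1))\frac{2b}{D_0+D_1}$$
samples on average.

Let $[-R,R]$ contain the support of $h$. In (2), give the first $K$-quantizer the density $1/D$ on $[-b-R,R]$, and give its mirror image the density $e^{-x}/D$ on $[-R,b+R]$. These cover $f$ on $s\le0$ and on $s\ge0$, respectively, at total cost $(1+o(1))b/D$. Taking $t$ large proves Theorem 2. $\blacksquare$

### B. Sources That Attain the Gain at Equal Resolution

Given $0<y_0<\dots<y_M<b$, consider the following pairs $(y,\pi)$:

- the *large jumps* $(y_i,\pi_i)$ with $\pi_i=1/(8My_i)$, for $0\le i\le M$;
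- the *small jumps* $\big(\gamma^i,\ 2\gamma^{-2i}/(K-2)\big)$, for $1\le i\le K-2$.

Each pair defines an outcome with probabilities $(\nu\pi,\nu\pi e^{-y})$, and one further outcome carries the remaining mass. We let $\nu\to0$ and then $\gamma\to0$.

Each small jump holds an equal share of information and needs its own comparator. Resolving the large jumps therefore sacrifices a fraction of about $M/K$ of that information. An adaptive test makes this sacrifice only while it is useful.

Let $\omega$ be a small constant. Two parameter choices are used.

**Overshoot.** Take
$$\kappa=0,\qquad M=\big\lfloor\omega\min\{\sqrt K,(bK)^{1/3}\}\big\rfloor,\qquad y_i=(1-2\omega)b+i\omega b/M.$$
After a short initial phase, every large jump ends the test, so its exact size no longer matters.

**Conflicting hypotheses.** For $b\ge C_0\sqrt K$, put $\xi=\log(eb/\sqrt K)$ and $\eta=\min\{\eta_0,\sqrt{\xi/K}\}$, with constants $C_0,\eta_0$ chosen in Appendix C. Take
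$$\kappa=1-\omega,\qquad M=\lfloor\omega\eta K/2\rfloor,\qquad y_i=(1+\eta)^i/\eta.$$
Here the exact size of a large jump matters only under the unlikely hypothesis.

In both cases the relative gain is at least $cM/K$, while the ASN tends to infinity as $\nu\to0$. A large ASN alone therefore does not reduce the order of the worst-case gain.

## VI. Conclusion

Up to a factor $1+\varepsilon$ and a number of levels depending only on $\varepsilon$, a feedback loop can always be replaced by one more bit of resolution. Some sources require the whole bit. At equal resolution, feedback can give a substantial gain only if $K\lesssim\log\log(1/\delta)$.

Two logarithmic gaps remain: a factor of at most $(\log K)^{2/3}$ in (6) when $b<\log^2K$, and a factor of at most $\sqrt{\log K}$ for $\Gamma_0$ when $b>\sqrt K$. The constants have not been optimized, so the bounds are not numerical predictions for very small alphabets.

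## Appendix A: Proof of Theorem 1 and of (7)

Write $T=\mathrm{ASN}^*_{0,K}(\alpha,\beta)\in(0,\infty)$, and let $R$ be the length of the support of $f$.

The first lemma shows that a fixed quantizer has to match the source pointwise only outside a central interval. Inside that interval, it suffices to match the best $K$-level area. The smoothing step resembles the use of an auxiliary experiment in [16].

**Lemma 1.** *Let $I$ be an interval of length $d\in(0,\infty)$, let $V$ be a finite set of comparators, and let $\sigma\in(0,1]$ and $\zeta\ge0$. Suppose that*

*(a) $h_V\ge\sigma(h-\zeta/T)$ on $[-R,R]\setminus I$;*

*(b) $\int_Ih_V\ge\sigma\int_Ih_U$ whenever $|U|\le K-1$.*

*If $k$ is the uniform density on $[-w,w]$ with $w=d/\varepsilon$, then*
$$N\big((k*f-2\zeta)^+,h_V\big)\le(1+\varepsilon)T/\sigma .$$
*If (a) holds on all of $[-R,R]$, the bound holds with $f$ in place of $k*f$, without (b).*

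*Proof.* Take a covering $\sum_UG_U*h_U\ge f$ with $|U|\le K-1$, such that $G=\sum_UG_U$ has mass $T'\le2T$ arbitrarily close to $T$. Move all mass to the nearest point of the support of $f$. By unimodality of the profiles, the covering remains valid. It then also remains valid with $\bar h_U=h_U1_{[-R,R]}$ in place of $h_U$.

Let $k'=(2w)^{-1}1_{[-w-d,w+d]}$, so that $k'\ge k$ and $\int k'=1+\varepsilon$. The function $k*(h_U1_I)$ is at most $(2w)^{-1}\int_Ih_U$ and vanishes outside $I+[-w,w]$. On that set, $k'*(h_V1_I)=(2w)^{-1}\int_Ih_V$. Using (b) on $I$ and (a) elsewhere gives
$$k*\bar h_U\le\sigma^{-1}k'*h_V+\zeta/T .$$
Convolving with $G_U$ and summing yields $k*f\le\sigma^{-1}G*k'*h_V+2\zeta$. Now let $T'\to T$. For the last claim, use $\bar h_U\le h_V/\sigma+\zeta/T$ directly. $\blacksquare$

**Lemma 2.** *For $\varepsilon\le1/4$ and $1\le m\le K-1$, there is a set $V$ with*
$$|V|\le m+C\varepsilon^{-1}\log(1/\varepsilon),\qquad N(f,h_V)\le(1+C\varepsilon)\frac{K-1}mT.$$
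*There is also a single comparator $A$ with $N(f,g_A^+)\le12(K-1)T$.*

*Proof.* Put $\zeta=\varepsilon^2F$ and $y=F/(\varepsilon^2T)$. Consider the heights $y(1+\varepsilon)^{-j}$, $j\ge0$, down to the first one below $\zeta/T$. For each height, the part of $[-R,R]$ where $h$ reaches it is empty or a closed interval. Let $B$ consist of the comparators $A(s)$ at the endpoints of these intervals. Then $|B|\lesssim\varepsilon^{-1}\log(1/\varepsilon)$.

By monotonicity of $g_A$, the profile $h_B$ reaches each height on the whole corresponding interval. With $I=\{|s|\le R:h(s)\ge y\}$, this gives
$$h_B\ge y\ \text{ on }I,\qquad h\le(1+\varepsilon)h_B+\zeta/T\ \text{ on }[-R,R]\setminus I .$$

Suppose first that $h(0)>y$, so that $d=|I|>0$. Choose $U$ with $|U|\le K-1$ that maximizes $\int_Ih_U$ within a factor $1+\varepsilon$. Thin it to $m$ comparators by (3), and add $B$ to obtain $V$. Lemma 1 applies with $\sigma=m/((1+\varepsilon)(K-1))$.

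It remains to cover what is lost by smoothing and by subtracting $2\zeta$. The supremum of $(f-k*f)^+$ on $x+I$ is at most the variation of $f$ on $x+I+[-w,w]$. Since $f$ has total variation $2F$, (4) gives
$$N\big((f-k*f)^+,h_V\big)\le\frac{2F(d+2w)}{yd}\le6\varepsilon T .$$
By subadditivity,
$$N\big((f-2\zeta)^+,h_V\big)\le(1+C\varepsilon)\frac{K-1}mT. \tag{9}$$
If instead $h(0)\le y$, then (9) holds with $V=B$ by the last claim of Lemma 1.

Let $J=\{f\ge F/2\}$. Log-concavity implies $\{f>t\}\subset\log_2(F/t)\,J$ for $t\le F/2$. Integrating over $t$ gives
$$\int\min\{f,2\zeta\}\lesssim\varepsilon^2\log(1/\varepsilon)\,F|J|,\qquad\int f\le2F|J| .$$
Now $f=(f-2\zeta)^++\min\{f,2\zeta\}$, and the first term is at least $F/4$ on $J$. So (4) yields $N(f,(f-2\zeta)^+)\le1+C\varepsilon$. Multiplying by (9) proves the first statement.

For the second, integrate a covering of mass at most $2T$ over $J$, and use $h_U\le\sum_{A\in U}g_A^+$. Some comparator $A$ and some translate $J'$ of $J$ must satisfy
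$$\int_{J'}g_A^+\ge \frac{F|J|}{4(K-1)T}.$$
Apply (4) with $J'$. $\blacksquare$

To prove Theorem 1, apply Lemma 2 with $m=K-1$ to each hypothesis, and take the union of the two sets. Adding comparators only increases the profile, and one SPRT attains both minimal ASNs. Rescaling $\varepsilon$ gives (5). For a single hypothesis, one of the two sets suffices.

To prove (7) for large $K$, take $\varepsilon=\sqrt{(\log K)/K}$, so that each set $B$ has $O(\sqrt{K\log K})$ elements. This leaves $m=K/2-O(\sqrt{K\log K})$ comparators for each hypothesis, or $m=K-O(\sqrt{K\log K})$ if $\kappa=0$. For bounded $K\ge3$, use the single comparator of Lemma 2 for each hypothesis. $\blacksquare$

## Appendix B: Proof of the Upper Bound in (6)

Let $\alpha=\beta=\delta\le1/10$. Then $f\le1$, its support lies in $[-b,b]$, and $f\ge1/2$ on $[1-b,0]$. The central interval is now taken so short that both hypotheses can share its comparators.

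**Lemma 3.** *For $\varepsilon\le1/4$, there is a set $B$ with*
$$|B|\lesssim\varepsilon^{-1}\log\big(1+\sqrt{\varepsilon b}\big)+\varepsilon^{-1/2}\log(1/\varepsilon) \tag{10}$$
*such that $h_B\ge(1-2\varepsilon)h-\varepsilon/T$ for $\varepsilon^2\le|s|\le2b$.*

*Proof.* Treat the two sides of zero separately. On one side, $g_{A(s)}$ is an affine function of $e^{-(\cdot)}$. Let $p(s)$ be the absolute value of its slope. It equals $P_1(L\le e^s)$ on the left and $P_1(L>e^s)$ on the right, so both $h$ and $p$ are nonincreasing in $|s|$.

For $|s|\le|s'|$, optimality of $A(s)$ and $A(s')$ gives
$$p(s')\,|e^{-s}-e^{-s'}|\le h(s)-h(s')\le p(s)\,|e^{-s}-e^{-s'}|. \tag{11}$$
Since $g_{A(s')}(s)=h(s')+p(s')|e^{-s}-e^{-s'}|$, it follows for $p(s)>0$ that
$$h(s)-g_{A(s')}(s)\le\big(h(s)-h(s')\big)\Big(1-\frac{p(s')}{p(s)}\Big). \tag{12}$$

The function $g_{A(s)}$ is at least $h(s)$ between $0$ and $s$. Since $T\le N(f,g_{A(s)}^+)$, (4) gives
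$$Th(s)\le4b/|s|\qquad(0<|s|\le2b). \tag{13}$$
Combining (13) at distance $\varepsilon^2/2$ from zero with (11) gives $p(s)\le32b/(\varepsilon^4T)$ for $|s|\ge\varepsilon^2$.

Divide the range $\varepsilon^2\le|s|\le2b$ into the layers
$$W_0=\{Th<1\},\qquad W_j=\{2^{j-1}\le Th<2^j\}\quad(j\ge1).$$
By (13), $|s|\le b_j:=8b2^{-j}$ on $W_j$. Hence there are $O(\Lambda)$ nonempty layers, where $\Lambda=\log(32b/\varepsilon^5)$.

Each layer will be cut into intervals. For each interval, put into $B$ the comparator $A(s')$ at the end farthest from zero. If that end is open, take the limit from inside, which is again a comparator.

The points of $W_j$ with $p\le\varepsilon e^{-b_j}/T$ form one interval. By (11), $h-h_B\le\varepsilon/T$ there. Let $\ell_j$ be the oscillation of $\log p$ on the rest of $W_j$. Monotonicity of $p$ gives
$$\sum_{i\ge j}\ell_i\le\Lambda+b_j. \tag{14}$$

Put $\varrho_j=\min\{1,\sqrt{\varepsilon(1+\ell_j)}\}$. On the rest of $W_j$, cut the range of $h$ into steps of size $\varepsilon2^j/(\varrho_jT)$. If $\varrho_j<1$, also cut the range of $\log p$ into steps of size $\varrho_j$. Both functions are monotone, so the number of intervals is
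$$O\big(\min\{\varepsilon^{-1},\sqrt{(1+\ell_j)/\varepsilon}\}\big).$$
By (12), on each of them $h-h_B\le\varepsilon2^j/T\le2\varepsilon h+\varepsilon/T$.

By (14), the layers with $b_j\ge\Lambda$ contribute at most a constant times
$$\sum_{j\ge0}\min\{\varepsilon^{-1},\sqrt{b_j/\varepsilon}\}\lesssim\varepsilon^{-1}\log(1+\sqrt{\varepsilon b}).$$
The other layers satisfy $\sum_j\ell_j\le2\Lambda$. By the Cauchy–Schwarz inequality, they contribute $O(\Lambda/\sqrt\varepsilon)$. Since $\Lambda\lesssim\log(1/\varepsilon)+\log(1+\sqrt{\varepsilon b})$, (10) follows. $\blacksquare$

Now set $\varepsilon=\Phi(K,b)+((\log K)/K)^{2/3}$. If $\varepsilon$ exceeds a small absolute constant, the claim follows from (7). Assume therefore that $\varepsilon$ is small.

Both terms in (10) are $O(\varepsilon K)$. For the second term, use $\varepsilon^{3/2}\ge(\log K)/K$. For the first, note that $\varepsilon^{-2}\log(1+\sqrt{\varepsilon b})$ decreases in $\varepsilon$ and is $O(K)$ at $\varepsilon=\Phi$.

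Take the sets of Lemma 3 for both hypotheses. Spend the remaining $K-1-O(\varepsilon K)$ comparators on a thinned near-maximizer of $\int_Ih_U$, where $I=[-\varepsilon^2,\varepsilon^2]$. Exchanging the hypotheses changes these integrals by a factor between $e^{-\varepsilon^2}$ and $e^{\varepsilon^2}$. The resulting set $V$ therefore satisfies the conditions of Lemma 1 for both hypotheses, with $\sigma=1-O(\varepsilon)$ and $\zeta=2\varepsilon$.

Here $w=2\varepsilon$, so $k*f\ge f-\varepsilon$, and Lemma 1 gives
$$N\big((f-5\varepsilon)^+,h_V\big)\le(1+C\varepsilon)T .$$
Finally, $f\le(f-5\varepsilon)^++5\varepsilon1_{[-b,b]}$, and $(f-5\varepsilon)^+\ge1/4$ on $[1-b,0]$. Hence $N(f,(f-5\varepsilon)^+)\le1+C\varepsilon$.

Thus $V$ is within a factor $1+C\varepsilon$ of the adaptive optimum under each hypothesis. Simultaneous optimality of the SPRT gives the same factor for every $\kappa$. $\blacksquare$

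## Appendix C: Proof of the Lower Bounds in Theorem 3

Consider the sources of Section V-B. The constant $\omega$ is fixed in Step 5. The constants $\eta_0$, $1/C_0$, $1/K_0$ and $\delta_0$ are chosen small in terms of $\omega$, and $K\ge K_0$. In Steps 1–4, implied constants do not depend on $\omega$.

Put
$$\Delta_i=y_i-y_{i-1},\qquad\chi=\min_{1\le i\le M}\frac{\Delta_i\min\{1,\Delta_i\}}{y_i},\qquad Z=[y_M+1-b,\,0].$$
Both parameter choices satisfy
$$4\le M\le K/4,\qquad M/K\le\omega\chi,\qquad(1-\kappa)|Z|\ge\omega b/2. \tag{15}$$
For the first choice, use $\chi\ge(\omega/M)\min\{1,\omega b/M\}$ and $|Z|=\omega b-1$. For the second, use $\chi\ge\eta/2$, $\eta\ge K^{-1/2}$ and $y_M\le\sqrt K e^{\xi/2}\le b/4$.

**Step 1: The limiting profiles.** Every nontrivial comparator separates the jumps of at least a given size from the other outcomes. For $v\ge0$, the comparator at $y_i$ has $g_A(-v)=\nu j_i(v)$, where
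$$j_i(v)=\sum_{l\ge i}\pi_l(1-e^{v-y_l}).$$
Let $j=\max_ij_i^+=\sum_l\pi_l(1-e^{v-y_l})^+$. It is supported in $[0,y_M]$, and $\int j\le\sum_l\pi_ly_l\le1/4$.

For the comparator at $\gamma^i$, the function $g_A(-v)/\nu$ is affine in $e^v$. Its positive part has height $(2+o(1))\gamma^{-i}/(K-2)$ and base $(1+o(1))\gamma^i$, so its area tends to $1/(K-2)$. Its overlaps with the other such functions and with $j$ tend to zero. On $s\ge0$, every profile has height and width $O(\nu)$ when $\gamma$ is fixed.

Consequently,
$$h_U(s)/\nu=r_U(s)+j_U(-s)1_{s\le0}.$$
Here $j_U$ is the maximum of zero and the $j_i$ in $U$. The function $r_U\ge0$ is supported in $[-d,d]$ with $d\to0$. Its integral tends to $\theta_U$, the fraction of the small-jump comparators that belong to $U$.

Define
$$\mathcal J_U\varphi(s)=\int_0^\infty\varphi(s+v)j_U(v)\,dv,\qquad\mathcal J_U^*\psi(x)=\int_0^\infty\psi(x-v)j_U(v)\,dv,$$
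and drop the subscript when the kernel is $j$. Two limiting principles hold.

1. If bounded, compactly supported $\varphi_U\ge0$ satisfy $\sum_U(\theta_U\varphi_U+\mathcal J_U\varphi_U)\ge f$, then $\nu\,\mathrm{ASN}^*_{\kappa,K}\le\sum_U\int c_\kappa\varphi_U+o(1)$.

2. If $0\le\psi\le2c_\kappa1_{[-b,b]}$ and $\theta_U\psi+\mathcal J_U^*\psi\le c_\kappa$, then the fixed quantizer $U$ has $\nu\,\mathrm{ASN}\ge\int f\psi-o(1)$. The same holds, uniformly, for convex combinations of profiles.

To verify them, take $k,k'$ as in Lemma 1 with $w=\sqrt d$. Then
$$k*r_U\le\Big(\int r_U\Big)k',\qquad\Big(\int r_U\Big)k\le k'*r_U .$$
Moreover, $k*f\to f$ uniformly, and convolution with $k'$ changes costs by a factor $1+o(1)$. For the first principle, use the densities $(1+o(1))\varphi_U*k'$, and cover the remaining $o(1)1_{[-b,b]}$ at cost $o(1)$. For the second, convolve any covering inequality with $k$ and integrate against $\psi$.

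**Step 2: The unquantized optimum.** Since $\int j\le1/4$, the contraction principle gives bounded solutions of
$$\varphi=(f-\mathcal J\varphi)^+,\qquad\psi=1_\Omega\,(c_\kappa-\mathcal J^*\psi),\qquad\text{where }\Omega=\{\varphi>0\}.$$
Clearly $0\le\varphi\le f$. Let $[-a,a]$ be the support of $f$. Then $\varphi\ge1/4$ on $[1-b,0]$ and $\varphi\ge3f/4$ on $[0,a)$, so $\Omega\supset[1-b,a)$.

Because $c_\kappa$ is nondecreasing, the iteration for $\psi$ preserves $0\le\psi\le c_\kappa$. Hence $\mathcal J^*\psi\le c_\kappa/4$ everywhere, and $\psi\ge3c_\kappa/4$ on $\Omega$.

On $\Omega$ we have $\varphi+\mathcal J\varphi=f$ and $\psi+\mathcal J^*\psi=c_\kappa$. Therefore
$$T_\infty:=\int c_\kappa\varphi=\int f\psi ,$$
and the bounds on $\varphi$ give $T_\infty\asymp b$.

**Step 3: Fixed quantizers.** Bound the profile of a fixed $K$-quantizer by a convex combination of the $h_U$, and denote the corresponding averages by bars. Let $n_U$ count the comparators of $U$ at $y_1,\dots,y_M$. Then
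$$\theta_U\le\min\Big\{1,\ 1-\frac{n_U-1}{K-2}\Big\}.$$

Suppose that $\bar n\ge M/2$. Then $\bar\theta\le1-M/(4K)$. Since $\psi\ge3c_\kappa/4$ on $\Omega$ and $\mathcal J^*\psi\le c_\kappa/4$ elsewhere, the function $(1+M/(8K))\psi$ is feasible in the second principle. Its value exceeds $T_\infty$ by an amount $\gtrsim bM/K$.

Suppose instead that $\bar n<M/2$. If $U$ lacks the comparator at $y_i$, each of its comparators places the jumps $y_{i-1}$ and $y_i$ on the same side. Hence
$$j-j_U\ge\pi_i(1-e^{-\Delta_i/3})$$
on the middle third of $[y_{i-1},y_i]$. Summing over the missing comparators and averaging gives $E:=\int(j-\bar j)\gtrsim\chi$.

For $x\in[y_M+1-b,a)$, the interval $[x-y_M,x]$ lies in $\Omega$. The constraint for $\psi$ therefore has slack at least $\frac34(1-\kappa)E$ at $x$. For $x\ge a$, its slack is at least $\frac34c_\kappa(x)$.

Now add $\frac12(1-\kappa)E\,1_Z$ to $\psi$. This raises the left side of the constraint by at most $\frac58(1-\kappa)E$, and only for $x\ge y_M+1-b$. So the new function is feasible. By (15), its value exceeds $T_\infty$ by at least
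$$\tfrac14(1-\kappa)E|Z|\gtrsim\omega\chi b\ge bM/K .$$

In either case, for an absolute constant $c_1>0$,
$$\nu\,\mathrm{ASN}^{\rm fix}_{\kappa,K}\ge T_\infty+c_1bM/K-o(1). \tag{16}$$

**Step 4: An adaptive covering.** Use two $K$-quantizers.

- The *coarse* one has all small-jump comparators and the comparator at $y_0$. It has $\theta=1$, and its kernel equals $j$ on $[0,y_0]$.
- The *fine* one has all large-jump comparators and $K-2-M$ others. It has kernel $j$ and $\theta=1-M/(K-2)$.

Assign the density $\varphi$ to the fine quantizer on a set $H$, and to the coarse quantizer elsewhere. Compared with $\varphi+\mathcal J\varphi\ge f$, the coverage at $s$ falls short by at most
$$\frac M{K-2}(\varphi1_H)(s)+\int_{y_0}^\infty(\varphi1_{H^c})(s+v)\,j(v)\,dv. \tag{17}$$
Add this function, restricted to $[-b,b]$, to the density of the coarse quantizer. The result is a covering.

For the first parameter choice, take $H=(y_0-b,\infty)$. The integral in (17) vanishes on $[-b,b]$. The additional cost is at most
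$$\frac M{K-2}(2\omega b+1).$$

For the second choice, take $H=(-\infty,0)$. Since $\varphi(x)\le\min\{1,e^{-x}\}$, the additional cost is at most
$$\frac M{K-2}(\omega b+1)+\frac14\big(\omega+be^{-1/\eta}\big).$$
Here $\eta b\ge C_0$ and $\eta\le\eta_0$. For suitable $C_0$ and $\eta_0$, the last term is at most $\omega^2\eta b/4\le\omega bM/K$.

In both cases, for an absolute constant $C_1$,
$$\nu\,\mathrm{ASN}^*_{\kappa,K}\le T_\infty+C_1\omega bM/K+o(1). \tag{18}$$

**Step 5: The gain.** Fix $\omega=\min\{1/4,\ c_1/(2C_1)\}$. Since $T_\infty\asymp b$, (16) and (18) give
$$\Gamma_\kappa-1\gtrsim M/K .$$
The first parameter choice proves (8), and also the lower bound in (6) for $b\le C_0\sqrt K$. The second has $M/K\asymp\Phi$, and so covers $b\ge C_0\sqrt K$. For the finitely many $K<K_0$, Theorem 2 gives $\Gamma\ge3/2$ after decreasing $\delta_0$. $\blacksquare$
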